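\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xCI}{\mathrm{xCI}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}

\title{\textbf{Avoidable and Unavoidable Misranking: What the Group Conditional Concordance Index Can Reveal in Time-to-Event Prognostication}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The group-conditional concordance index (xCI) records how often a risk score orders patients correctly within and across groups. Some misranking would remain under the true hazards, so it has been unclear what an xCI disparity establishes about a model. We answer this question for continuous event times under conditionally independent censoring, which may depend on the score. For any number of groups and any positive table of concordant and discordant pair frequencies, we determine, up to closure, the set of avoidable misranking rates consistent with the table. For two groups, cross-group discordance above twice the geometric mean of the within-group discordances is always avoidable. Two further results concern the censoring-free xCI. First, if a score orders the true hazards, as a Cox model calibrated within groups does, then the four xCIs of two groups can be equal only if their survival curves coincide up to the horizon. Under complete follow-up, the same holds for scores that satisfy separation and a strict monotonicity condition. Second, under complete follow-up and when one within-group index is at least $3/4$, we describe up to closure all two-group tables that either kind of score can produce. With both within-group indices at $0.75$ and neither group more likely to fail first, each kind approaches every between-group difference from $-0.5$ to $0.5$.
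\end{abstract}

\section{Introduction}
Risk scores help decide which patient is referred, screened or treated first. Sometimes a patient placed lower on the list has the event before a patient placed higher, and this may happen more often to one demographic group than to another. There are two possible explanations. The model may have placed the patient at greater risk behind the patient at lower risk. Or the order may have been right and the outcome a matter of chance. A better model removes the first kind of error but cannot remove the second. An audit needs to know which kind it has found.

Wang et al.~\cite{wang} recently proposed auditing survival models with the group-conditional concordance index. The quantity $\xCI_{a,b}$ is the probability that a member of group $a$ is ranked ahead of a member of group $b$, given that the former has the event first. They motivate it by separation, the requirement that the score be independent of the group given the outcome. Their main diagnostics are
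\[
\Delta_{\rm within}=\xCI_{a,a}-\xCI_{b,b},\qquad
\Delta_{\rm between}=\xCI_{a,b}-\xCI_{b,a},
\]
and they report, for example, $\Delta_{\rm between}=0.21$ for a Cox model of stroke. To interpret such a number, one must know which values a faultless model can produce, and how much error is established by a value outside that range.

We address both questions. We call the xCIs, together with the weights that average them to the overall concordance index (CI), the \emph{xCI table}. Event times are continuous throughout.

\begin{enumerate}
\item \textbf{What the table reveals} (Proposition~\ref{prop:main}). We split each misranking rate into an avoidable and an unavoidable part. Under conditionally independent censoring, the unavoidable parts form a matrix in an explicit convex cone. When censoring may depend on the score, this constraint and two entrywise bounds are all that a positive table reveals, up to closure. One consequence is a lower bound on the improvement available in CI. It is computed from raw pair counts and needs no model for the hazard or the censoring.

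\item \textbf{Equal xCIs are incompatible with calibration and with separation} (Proposition~\ref{prop:imposs}). Consider the censoring-free xCI for two groups whose survival curves differ before the horizon. A score that orders the true hazards, such as a Cox model calibrated within groups, is strictly more concordant across the groups than it is on average within them. Under complete follow-up, the same is true of a separated score that depends on the event time in a strictly monotone way. This contrasts with binary outcomes, where separation makes all four cross-group and within-group AUCs equal.

\item \textbf{The disparities of a faultless model} (Proposition~\ref{prop:region}). For two groups with complete follow-up, and one within-group index at least $3/4$, we find the closure of the set of tables produced by each of these two kinds of score. Neither kind forces $\Delta_{\rm between}$ to be small.
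\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
Individual $i$ has features $X_i$, an event time $T_i\in(0,\infty)$ and a censoring time $U_i\in(0,\infty]$. We observe $O_i=\min(T_i,U_i)$ and $Y_i=I(T_i\le U_i)$. The risk score $R_i$ and the group $G_i$ are functions of $X_i$. There are $k$ groups, forming a set $\mathcal G$.

\paragraph{Assumptions.}
\begin{enumerate}
\item \textbf{Sampling.} Individuals are i.i.d., $p_a=\Pr(G=a)>0$ for every $a$, and $Z=\Pr(O_i<O_j,\,Y_i=1)>0$ for $i\ne j$.
\item \textbf{Continuous events and independent censoring.} Given $X$, the time $T$ has a density, with hazard $\lambda(t\mid X)$, and is independent of $U$.
\end{enumerate}
A \emph{population} is a distribution satisfying these assumptions.

Tied scores receive half credit, so we put $\iota(r,r')=I(r<r')+\frac12I(r=r')$. Let $J_{ab}=I(O_i<O_j,\,Y_i=1,\,G_i=a,\,G_j=b)$. The concordant and discordant shares of the comparable pairs are
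\[
C_{ab}=Z^{-1}\E[\iota(R_j,R_i)J_{ab}],\qquad
D_{ab}=Z^{-1}\E[\iota(R_i,R_j)J_{ab}].
\]
With $w_{ab}=C_{ab}+D_{ab}$, we have $\xCI_{a,b}=C_{ab}/w_{ab}$ and $\CI=\sum_{a,b}w_{ab}\xCI_{a,b}$, as in~\cite{wang}. An xCI table is thus a pair $(C,D)$ of nonnegative $k\times k$ matrices whose entries sum to one in total. It is \emph{positive} if all its entries are. Inequalities between matrices are entrywise.

The notation covers three estimands. With the actual censoring times, the table is the limit of the raw pair frequencies. With $U\equiv\tau$, it gives the truncated xCI, which~\cite{wang} estimates by inverse probability of censoring weighting (IPCW). With $U\equiv\infty$, which we call \emph{complete follow-up}, it gives the untruncated xCI.

A score is \emph{hazard-ordered} if $R(x)\le R(x')$ implies $\lambda(t\mid x)\le\lambda(t\mid x')$ at every time $t$ at which both individuals can be at risk. The main example is a \emph{correct Cox model}, for which $\lambda(t\mid X)=\lambda_0(t)e^{R}$. If censoring is independent of $T$ given $(R,G)$, we may take $X=(R,G)$. A Cox model is then correct in this sense as soon as its predicted survival curves are calibrated within every group, even if it omits relevant predictors.

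\section{Related Work}
\subsection{Cross-Group Ranking Metrics}
Kallus and Zhou~\cite{kallus} introduced the xAUC for binary outcomes. Zhang and Weiss~\cite{zhang} compared concordance between groups under censoring. Wang et al.~\cite{wang} defined the directional xCI, proved the consistency of its IPCW estimator, and studied it in a log-normal model. Kallus and Zhou note that a group's loss relative to the Bayes-optimal score cannot be observed. Proposition~\ref{prop:main} determines how much of the corresponding survival quantity the xCI table identifies.

\subsection{Incompatibility of Fairness Criteria}
For binary outcomes, calibration conflicts with balanced errors unless prediction is perfect or base rates agree~\cite{chouldechova,kleinberg}. Error rates of the true risk can differ between groups merely because risk distributions differ~\cite{corbett}, while equal within-group AUCs are compatible with calibration~\cite{petersen}. Proposition~\ref{prop:imposs} shows that, for event times, an incompatibility appears once the cross-group indices must match the within-group ones. It is also known that passing finitely many fairness checks need not certify a model~\cite{smola}. Our concern is what a given table does establish.

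\subsection{Concordance in Survival Analysis}
Gandy and Matcham~\cite{gandy} expressed concordance through hazards and proved that ranking by the current hazard maximizes it. Our decomposition~\eqref{eq:decomp} is a group-conditional form of their calculation. The logistic formula for pairs under a Cox model is that of G\"onen and Heller~\cite{gonen}. Within-cluster and between-cluster concordance are discussed in~\cite{klaveren}, and the effect of population mix on AUC comparisons in~\cite{mix}. Model-based ROC curves~\cite{mroc} distinguish case mix from miscalibration, using individual predicted risks. The bounds of~\cite{partial} concern the CI itself under dependent censoring, which is a different identification problem.

We also use the classical representation of the minimum of two numbers as an integral of products of indicators. To our knowledge, the resulting constraints on cross-group concordance, and their completeness, are new.

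\section{Avoidable Misranking and Its Identified Set}\label{sec:main}
\subsection{Avoidable and Unavoidable Misranking}
Write $\lambda_i=\lambda(t\mid X_i)$ and $Q_i=\Pr(O_i>t\mid X_i)$. Under Assumption 2,
\[
\Pr(O_i<O_j,\,Y_i=1\mid X_i,X_j)=\int_0^\infty\lambda_iQ_iQ_j\,dt .
\]
For a nonnegative function $f$ of $(t,X_i,X_j)$, put
\[
[f]_{ab}=Z^{-1}\E\Big[I(G_i=a,G_j=b)\,\iota(R_i,R_j)\int_0^\infty f\,Q_iQ_j\,dt\Big].
\]
Then $D_{ab}=[\lambda_i]_{ab}$. Exchanging the names $i$ and $j$ gives $C_{ba}=[\lambda_j]_{ab}$. Define
\[
M_{ab}=[\min(\lambda_i,\lambda_j)]_{ab},\qquad
A_{ab}=[(\lambda_i-\lambda_j)^+]_{ab},\qquad
B_{ab}=[(\lambda_j-\lambda_i)^+]_{ab},
\]
so that
\begin{equation}\label{eq:decomp}
D=M+A,\qquad C^\top=M+B .
\end{equation}

We call $A_{ab}$ the \emph{avoidable misranking} of group $a$ behind group $b$. It is the concordance lost by ranking members of $a$ behind members of $b$ whose hazard is lower. It vanishes for a hazard-ordered score.

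The remainder $M$ is \emph{unavoidable}, in the sense that $M_{ab}+M_{ba}$ does not depend on the score. This sum is also the discordance obtained by ranking individuals by their current hazards. If $\CI^*$ is the concordance of that optimal ranking, then
\[
\CI^*-\CI=\sum_{a,b}A_{ab}.
\]

\subsection{The Identified Set}
For $v\in[0,\infty)^{\mathcal G}$ and a bijection $\sigma:\mathcal G\to\{1,\dots,k\}$, define the matrix
\[
H(v,\sigma)_{ab}=v_av_b\,\iota(\sigma(a),\sigma(b)).
\]
Up to scale, this is the discordance among patients who all have the same hazard, when group $a$ has mass $v_a$ and the groups are scored in the order $\sigma$. Let $\K$ be the convex cone of finite sums of such matrices. It is closed and has nonempty interior (Lemma~\ref{lem:cone}). Set
\[
\mathcal A(C,D)=\{D-M:\ M\in\K,\ M\le D,\ M\le C^\top\}.
\]

\begin{prop}\label{prop:main}
Let the number of groups be arbitrary.
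\begin{enumerate}
\item[(a)] Every population has $M\in\K$. Hence $A\in\mathcal A(C,D)$.
\item[(b)] For a positive table $(C,D)$, the set $\mathcal A(C,D)$ is the closure of the set of matrices $A$ of populations with exactly that table. Every $A=D-M$ with $M\in\operatorname{int}\K$, $M<D$ and $M<C^\top$ is attained.
\item[(c)] The table of a hazard-ordered score satisfies
\begin{equation}\label{eq:laws}
D\in\K,\qquad D\le C^\top .
\end{equation}
Conversely, every table with $D\in\operatorname{int}\K$ and $D<C^\top$ is the table of a correct Cox model. Every table satisfying~\eqref{eq:laws} is a limit of such tables.
\end{enumerate}
The populations constructed in (b) and (c) have finitely many scores, constant hazards, and a censoring time determined by the score.
\end{prop}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\paragraph{Proof intuition.}
Fix a time $t$ and a level $u$, and consider the patients at risk whose hazard exceeds $u$. The pairs inside this set produce a matrix in $\K$, and integrating over $t$ and $u$ gives $M$. For the converse, we build one subpopulation for each generator of $\K$ and for each entry of $A$ and $B$. Their sizes and follow-up times are placed on very different scales, so that pairs drawn from different subpopulations are negligible. A fixed-point argument removes the remaining error.

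\medskip
Part (c) limits every audit based on the table. An audit that accepts all correct Cox models, under all conditionally independent censoring, must accept every table satisfying~\eqref{eq:laws} strictly. In the other direction, $M=0$ is always feasible, so a positive table cannot establish that avoidable misranking is absent.

\begin{remark}\label{rem:uncensored}
Complete follow-up does not shrink the cone. Every matrix in $\operatorname{int}\K$ is proportional to the matrix $D$ of a correct Cox model with $U\equiv\infty$. This is also proved in Appendix~\ref{app:main}.
\end{remark}

\subsection{Derived Diagnostics}
\subsubsection{Two groups}
For $a\ne b$, define the \emph{cross-group excess}
\[
\Gamma_{ab}=D_{ab}+D_{ba}-2\sqrt{D_{aa}D_{bb}}.
\]

\begin{cor}\label{cor:two}
Every population satisfies $A_{ab}+A_{ba}\ge\Gamma_{ab}$. If there are only two groups, then~\eqref{eq:laws} is equivalent to $\Gamma_{ab}\le0$ and $D\le C^\top$. In that case, for any table and with $V=\min(D,C^\top)$ taken entrywise,
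\[
\min_{A\in\mathcal A(C,D)}\sum_{g,h}A_{gh}
=1-\CI-V_{aa}-V_{bb}-\min\big\{V_{ab}+V_{ba},\,2\sqrt{V_{aa}V_{bb}}\big\}.
\]
This equals $\max(\Gamma_{ab},0)$ when $D\le C^\top$.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:cone}, $M_{ab}+M_{ba}\le2\sqrt{M_{aa}M_{bb}}\le2\sqrt{D_{aa}D_{bb}}$. For two groups, the first of these inequalities and $M\ge0$ define $\K$. To maximize the sum of the entries of $M\le V$, set its diagonal equal to that of $V$ and then take $M_{ab}+M_{ba}$ as large as the two constraints allow.
\end{proof}

For a positive table, this minimum is the sharp lower bound on $\CI^*-\CI$.

\begin{remark}
Under complete follow-up $w_{aa}=p_a^2$. A hazard-ordered score has $\Gamma_{ab}\le0$ for all pairs, and so
\[
1-\CI\le\Big(\sum_ap_a\sqrt{1-\xCI_{a,a}}\Big)^2\le\sum_ap_a(1-\xCI_{a,a}).
\]
Its pooled CI is therefore at least the size-weighted average of its within-group indices.
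\end{remark}

\subsubsection{Many groups}
A matrix is \emph{completely positive} if it is a finite sum of matrices $vv^\top$ with $v\ge0$. We use two published facts. A symmetric matrix of order at most four is completely positive if and only if it is entrywise nonnegative and positive semidefinite~\cite{maxfield}. Deciding complete positivity of a rational matrix of arbitrary order is NP-hard~\cite{dickinson}.

\begin{cor}\label{cor:many}
For $k\le4$, a linear function can be optimized over $\mathcal A(C,D)$ by a semidefinite program. For arbitrary $k$, deciding whether a rational table satisfies~\eqref{eq:laws} is NP-hard. For every even $k$, there is a table whose two-group subtables all satisfy~\eqref{eq:laws}, while every $A\in\mathcal A(C,D)$ accounts for at least a fraction $1-4/(k+2)$ of the total discordance.
\end{cor}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Checking two groups at a time can thus miss almost all of the error that the full table establishes.

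\section{Impact of Calibration and Separation on xCI}\label{sec:impact}
We now turn to the censoring-free estimands for two groups $a$ and $b$.

\paragraph{Assumptions.}
In addition to Assumptions 1 and 2, let $U\equiv\tau\in(0,\infty]$, and let the four weights $w_{aa},w_{ab},w_{ba},w_{bb}$ be positive.

\medskip
Write $e_{gh}=1-\xCI_{g,h}$, $S_g(t)=\Pr(T>t\mid G=g)$ and $s_g=S_g(\tau)$. Put
\[
\bar e=\frac{w_{ab}e_{ab}+w_{ba}e_{ba}}{w_{ab}+w_{ba}},\qquad
\rho=\frac{\sqrt{(1-s_a^2)(1-s_b^2)}}{1-s_as_b}.
\]
Here $\bar e$ is the error rate among all comparable cross-group pairs. Since $(1-s_as_b)^2-(1-s_a^2)(1-s_b^2)=(s_a-s_b)^2$, we have $\rho\le1$, with equality exactly when $s_a=s_b$.

We call a score \emph{monotonically separated} if some strictly decreasing, positive transform $T'$ of $R$ satisfies
\[
\Pr(T'>y\mid T=t,G)=\exp\Big(-\int_0^yh(z\mid t)\,dz\Big)>0,\qquad y>0,
\]
where $h(y\mid t)\ge0$ is finite and strictly decreasing in $t\in(0,\infty)$. This says that $R\perp G\mid T$, and that earlier events bring higher scores in the sense of hazard rates. An example is $R=-T\xi$, where $\xi$ is a standard exponential variable independent of $(T,G)$. That score measures the event time with the same noise in every group, and has $h(y\mid t)=1/t$.

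\subsection{Incompatibility with Equal xCIs}

\begin{prop}\label{prop:imposs}
Under the assumptions of this section:
\begin{enumerate}
\item[(a)] A hazard-ordered score satisfies $\bar e\le\rho\sqrt{e_{aa}e_{bb}}$. For each possible $(s_a,s_b)$, the constant $\rho$ is best possible, even among scores with $\Delta_{\rm between}=0$.
\item[(b)] Suppose that the score is hazard-ordered, or that $\tau=\infty$ and it is monotonically separated. Unless $S_a=S_b$ on $[0,\tau)$,
\[
\bar e<\tfrac12(e_{aa}+e_{bb}).
\]
In particular, the four xCIs can be equal only if the survival curves coincide on $[0,\tau)$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{app:imposs}.
\end{proof}

\paragraph{Proof intuition.}
Associate with each group the probability of being event-free at time $t$ with hazard above $u$. For a hazard-ordered score, the discordance between two groups is the inner product of these functions of $(t,u)$. Equal xCIs force equality in the Cauchy--Schwarz inequality and equal norms. The two functions then coincide, and they determine the survival curves. Under complete follow-up, discordance treats the score and the event time symmetrically. Exchanging their roles turns monotone separation into hazard ordering.

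\subsection{The Attainable Tables}
Take $\tau=\infty$ and let $\pi=\Pr(T_i<T_j\mid G_i=a,G_j=b)$. Define
\[
\alpha=\pi e_{ab},\qquad\beta=(1-\pi)e_{ba},\qquad\gamma=\sqrt{e_{aa}e_{bb}}.
\]
The \emph{summary} $(e_{aa},e_{bb},\pi,\alpha,\beta)$ and the group sizes determine the two-group table.

\begin{prop}\label{prop:region}
Under complete follow-up, a hazard-ordered score satisfies
\begin{equation}\label{eq:H}
\alpha+\beta\le\min\{\gamma,\pi,1-\pi\},
\end{equation}
and a monotonically separated score satisfies
\begin{equation}\label{eq:S}
\alpha+\beta\le\gamma,\qquad\alpha\le\pi/2,\qquad\beta\le(1-\pi)/2 .
\end{equation}
Both have $e_{aa},e_{bb}\in(0,\frac12]$.

Conversely, let $e_{aa},e_{bb}\in(0,\frac12]$, $\pi\in(0,1)$ and $\alpha,\beta\ge0$. Assume that $\min(e_{aa},e_{bb})\le\frac14$ or that $\alpha+\beta=\gamma$. If~\eqref{eq:H} holds, these numbers are a limit of summaries of correct Cox models. If~\eqref{eq:S} holds, they are a limit of summaries of populations with score $R=-T\xi$.
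\end{prop}

\begin{proof}
See Appendix~\ref{app:region}, which also shows that $\frac14$ cannot be increased for Cox models.
\end{proof}

\paragraph{Proof intuition.}
Place part of group $a$ at one risk level, and parts of group $b$ at one level above it and one below. The two distances control the two cross-group errors. The remaining patients are spread over remote levels. There they produce almost no errors, and they can be moved to adjust $\pi$.

\begin{cor}\label{cor:range}
Fix $e_{aa},e_{bb}\in(0,\frac12]$ and $\pi$ with $\gamma\le\min(\pi,1-\pi)$. Among limits of summaries of correct Cox models with these three values, $\Delta_{\rm between}$ ranges over exactly
\[
\Big[-\frac{\gamma}{\pi},\ \frac{\gamma}{1-\pi}\Big].
\]
If $2\gamma\le\min(\pi,1-\pi)$, the same holds for monotonically separated scores.
\end{cor}

\begin{proof}
We have $\Delta_{\rm between}=\beta/(1-\pi)-\alpha/\pi$. It lies in the interval when $\alpha+\beta\le\gamma$, and covers it along the edge $\alpha+\beta=\gamma$. Under the respective hypotheses, that whole edge satisfies~\eqref{eq:H} or~\eqref{eq:S}.
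\end{proof}

\begin{remark}
When $s_a\ne s_b$, Proposition~\ref{prop:imposs}(a) gives a quantitative gap. Under complete follow-up the incompatibility has no uniform margin. By Proposition~\ref{prop:region}, a table with all four errors equal to $e\in(0,\min(\pi,1-\pi)]$ is a limit of tables of correct Cox models. None attains it when $\pi\ne\frac12$.
\end{remark}

\section{Motivating Use of the Bounds}
Table~\ref{tab:toy} shows two hypothetical audits. The difference diagnostics flag the first and pass the second. Yet the first is a limit of tables of correct Cox models, and also of exactly separated scores, by Proposition~\ref{prop:region}. In the second, Corollary~\ref{cor:two} shows that correcting the cross-group order would raise the CI by at least $0.05$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccccc}
\toprule
 & $\xCI_{a,a}$ & $\xCI_{b,b}$ & $\xCI_{a,b}$ & $\xCI_{b,a}$ & $\Delta_{\rm within}$ & $\Delta_{\rm between}$ & $\Gamma_{ab}$\\
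\midrule
Audit 1 & 0.75 & 0.75 & 0.95 & 0.55 & 0 & 0.40 & 0\\
Audit 2 & 0.80 & 0.80 & 0.70 & 0.70 & 0 & 0 & 0.05\\
\bottomrule
\end{tabular}
\caption{Two xCI tables, each with all four weights equal to $1/4$.}
\label{tab:toy}
\end{table}

The bounds can also be applied to the values in~\cite{wang}. That paper does not report the weights, so we solve for $\omega=w_{ab}/(w_{ab}+w_{ba})$, the share of comparable cross-group pairs in which the member of $a$ fails first. A hazard-ordered score must satisfy
\[
\omega e_{ab}+(1-\omega)e_{ba}\le\sqrt{e_{aa}e_{bb}},\qquad
\omega e_{ab}\le(1-\omega)(1-e_{ba}),
\]
by Proposition~\ref{prop:imposs}(a) and~\eqref{eq:laws}. Table~\ref{tab:pub} gives the resulting ranges. This is only an illustration, because it treats published estimates as exact values of the truncated xCI. A share outside the range would establish avoidable misranking.

\begin{table}[ht]
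\centering
\small
\begin{tabular}{lccccc}
\toprule
Model and groups $(a,b)$ & $\xCI_{a,a}$ & $\xCI_{b,b}$ & $\xCI_{a,b}$ & $\xCI_{b,a}$ & Range of $\omega$\\
\midrule
flchain Cox (male, female) & 0.5980 & 0.6678 & 0.8046 & 0.4264 & 0.55--0.69\\
Stroke Cox (Black, White) & 0.7184 & 0.7543 & 0.8349 & 0.6218 & 0.54--0.79\\
PREVENT CVD (male, female) & 0.745 & 0.825 & 0.815 & 0.755 & 0.56--0.80\\
\bottomrule
\end{tabular}
\caption{Values from~\cite{wang}, with a range for $\omega$ that is necessary for hazard ordering.}
\label{tab:pub}
\end{table}

\section{Discussion}
Beyond the elementary condition $D\le C^\top$, the evidence against a model in a two-group table lies in the sum of the cross-group errors. The difference between the two cross-group xCIs describes who bears those errors. That may matter ethically even when the errors are unavoidable. In that case, however, any re-ranking can only move errors between the groups or add to them.

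The results have several limitations. First, the sharpness in Proposition~\ref{prop:main} allows censoring to depend on the score. If censoring is known to depend only on the group, or has been removed by IPCW, the bounds remain valid but may not be sharp. Without censoring, we describe the full set of tables only in the two-group case of Proposition~\ref{prop:region}. Second, the extremal populations are not meant to resemble cohorts, and shape assumptions on the risk distribution may narrow the ranges. Third, avoidable misranking is measured against a list that can be re-sorted over time. When hazards cross, a fixed score may not recover all of it. Finally, our statements concern populations. A confidence region for the table yields one for $A$, by taking the union of the sets $\mathcal A(C,D)$ over the region.

\section{Conclusion}
For continuous event times and conditionally independent censoring, we determined up to closure what a positive xCI table reveals about avoidable misranking. We also showed that equal censoring-free xCIs require equal survival curves, both for hazard-ordered scores and, under complete follow-up, for monotonically separated ones. We recommend that audits report the pair weights with the xCIs, and report $\Gamma_{ab}$ next to $\Delta_{\rm between}$.

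\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app:main}
\subsection{The cone}
Let $E^{ab}$ be the matrix with a one in position $(a,b)$ and zeros elsewhere.

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item[(i)] The cone $\K$ is closed and has nonempty interior.
\item[(ii)] If $M\in\K$, then $M+M^\top$ is completely positive, so $M_{ab}+M_{ba}\le2\sqrt{M_{aa}M_{bb}}$. A symmetric matrix lies in $\K$ if and only if it is completely positive.
\item[(iii)] For two groups, $\K=\{M\ge0:M_{ab}+M_{ba}\le2\sqrt{M_{aa}M_{bb}}\}$.
\item[(iv)] For finite measures $(\nu_a)_{a\in\mathcal G}$ on $\mathbb R$, the matrix with entries $\iint\iota\,d\nu_a\,d\nu_b$ lies in $\K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrices $H(v,\sigma)$ with $\sum_av_a=1$ form a compact set, and the entries of each sum to $\frac12$. Their convex hull is compact and avoids zero, so the cone over it is closed. The cone contains $E^{aa}$, and contains $E^{ab}+\frac12(E^{aa}+E^{bb})$ for $a\ne b$. These span all matrices.

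(ii) We have $H(v,\sigma)+H(v,\sigma)^\top=vv^\top$. This gives complete positivity, and the inequality follows from positive semidefiniteness. The transpose of $H(v,\sigma)$ is the generator for the reversed order. Hence $vv^\top\in\K$, which gives the last claim.

(iii) Let $M\ge0$ satisfy the inequality. Put $v=(\sqrt{2M_{aa}},\sqrt{2M_{bb}})$ and $g=v_av_b$. If $g=0$, then $M$ is diagonal and lies in $\K$. Otherwise $M$ is a convex combination of the two matrices $H(v,\sigma)$ and the diagonal part of $M$. The coefficients are $M_{ab}/g$, $M_{ba}/g$ and $1-(M_{ab}+M_{ba})/g$.

(iv) Let $v_a=\nu_a(\mathbb R)$. Independently for each group, draw a point from $\nu_a/v_a$, or take any point if $v_a=0$. Let $\sigma$ rank these points, with ties broken uniformly at random. For $a\ne b$ we have $\E H(v,\sigma)_{ab}=\iint\iota\,d\nu_a\,d\nu_b$. For $a=b$ both sides equal $v_a^2/2$, because $\iota(r,r')+\iota(r',r)=1$.
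\end{proof}

\subsection{Necessity}
\begin{proof}[Proof of Proposition~\ref{prop:main}(a)]
For $t,u>0$, define a finite measure on scores by
\[
\nu_a^{t,u}(F)=\E\big[I(G=a,\ R\in F,\ \lambda(t\mid X)>u)\Pr(O>t\mid X)\big].
\]
Since $\min(\lambda_i,\lambda_j)=\int_0^\infty I(\lambda_i>u)I(\lambda_j>u)\,du$, independence and Tonelli's theorem give
\[
M_{ab}=Z^{-1}\int_0^\infty\!\!\int_0^\infty\Big(\iint\iota\,d\nu_a^{t,u}\,d\nu_b^{t,u}\Big)\,du\,dt .
\]
The integrand lies in the closed convex cone $\K$ by Lemma~\ref{lem:cone}, and the integral is finite because $M\le D$. Hence $M\in\K$. The bounds $M\le D$ and $M\le C^\top$ follow from~\eqref{eq:decomp}.
\end{proof}

A hazard-ordered score has $A=0$, so this also proves~\eqref{eq:laws}.

\subsection{Attainability}
\begin{proof}[Proof of Proposition~\ref{prop:main}(b) and the converse in (c)]
\emph{Step 1: finite populations.}
Consider finitely many types $x$. Each has a mass $m_x\ge0$, a group $g_x$, a score $r_x$, a constant hazard $\theta_x>0$ and a censoring time $u_x$. Put
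\[
W_{xy}=\int_0^{\min(u_x,u_y)}e^{-(\theta_x+\theta_y)t}\,dt .
\]
After the masses are normalized, the triple $(M,A,B)$ is a positive multiple of the triple $\Psi$ given by
\begin{equation}\label{eq:Psi}
\Psi_{ab}=\sum_{g_x=a,\ g_y=b}m_xm_y\,\iota(r_x,r_y)\,W_{xy}
\big(\min(\theta_x,\theta_y),\ (\theta_x-\theta_y)^+,\ (\theta_y-\theta_x)^+\big).
\end{equation}
The multiple is fixed by the condition that the entries of $2M+A+B$ sum to one. It therefore suffices to make $\Psi$ equal to the target triple.

\emph{Step 2: approximating sums of generators.}
The cone $\mathcal C=\K\times\mathbb R_+^{k\times k}\times\mathbb R_+^{k\times k}$ is generated by triples of three kinds: $(H(v,\sigma),0,0)$, $(0,E^{ab},0)$ and $(0,0,E^{ab})$. Fix generators $z_1,\dots,z_q$, coefficients $c\in\mathbb R_+^q$ and a number $L\ge2$.

For each $\ell\le q$ we create a block of types. Every type in block $\ell$ has censoring time $L^{-2\ell}$ and mass $m_x=\sqrt{c_\ell}\,L^\ell\mu_x$, where $\mu_x$ and the other attributes are as follows.
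\begin{center}
\begin{tabular}{lllcc}
\toprule
Generator $z_\ell$ & Type & $\mu_x$ & Nominal hazard & Score\\
\midrule
$(H(v,\sigma),0,0)$ & one in each group $a$ & $v_a$ & $1$ & $\log\theta_x$\\
$(0,E^{ab},0)$ & first, in group $a$ & $1/L$ & $L$ & $-\log\theta_x$\\
 & second, in group $b$ & $1$ & $1/L$ & $-\log\theta_x$\\
$(0,0,E^{ab})$ & first, in group $a$ & $1$ & $1/L$ & $\log\theta_x$\\
 & second, in group $b$ & $1/L$ & $L$ & $\log\theta_x$\\
\bottomrule
\end{tabular}
\end{center}
Each hazard $\theta_x$ is its nominal value times a factor in $[1,1+1/L]$. Choose these factors, independently of $c$, so that all scores are distinct and so that hazards increase with $\sigma(a)$ in blocks of the first kind. The censoring time is then a function of the score.

Write $\Psi_L(c)$ for the resulting triple~\eqref{eq:Psi}. It is continuous in $c$. We claim that, uniformly for bounded $c$,
\begin{equation}\label{eq:approx}
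\Psi_L(c)=\sum_\ell c_\ell z_\ell+O(1/L).
\end{equation}

First let $x$ and $y$ lie in different blocks, with indices $\ell<\ell'$. The numbers $\mu_x$ and $\mu_x\theta_x$ are bounded uniformly in $L$, and $W_{xy}\le L^{-2\ell'}$. The pair therefore contributes at most
\[
\sqrt{c_\ell c_{\ell'}}\,L^{\ell-\ell'}\mu_x\mu_y(\theta_x+\theta_y)=O(1/L).
\]

Next let both lie in block $\ell$. Then $(\theta_x+\theta_y)L^{-2\ell}\le4/L$, so
\[
m_xm_yW_{xy}=c_\ell\mu_x\mu_y\,(1+O(1/L)).
\]
In a block of the first kind, all hazards are $1+O(1/L)$ and the scores follow $\sigma$. The block contributes $c_\ell z_\ell+O(1/L)$.

In the other blocks, a type paired with itself contributes $O(\mu_x^2\theta_x)=O(1/L)$. The first type has the lower score, so the only other contributing pair is (first, second). For that pair, $\mu_x\mu_y\min(\theta_x,\theta_y)=O(L^{-2})$ and $\mu_x\mu_y|\theta_x-\theta_y|=1+O(1/L)$. The last term enters $A_{ab}$ for the second kind of block and $B_{ab}$ for the third. This proves~\eqref{eq:approx}.

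\emph{Step 3: exact attainment.}
For (b), the target $z=(M,\,D-M,\,C^\top-M)$ lies in the interior of $\mathcal C$. Choose a simplex in $\mathcal C$ containing a closed ball $\mathcal B$ of radius $\varepsilon>0$ about $z$. Express its vertices through finitely many generators $z_1,\dots,z_q$. Interpolating affinely gives a continuous map $c:\mathcal B\to\mathbb R_+^q$ with $\sum_\ell c_\ell(y)z_\ell=y$.

By~\eqref{eq:approx}, for large $L$ we have $\|\Psi_L(c(y))-y\|\le\varepsilon$ on $\mathcal B$. The continuous map
\[
y\mapsto z+y-\Psi_L(c(y))
\]
then sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi_L(c(y))=z$. Every group has positive mass there, because $C_{aa}>0$.

For (c), use only generators of the first and third kinds. Every score is then the log hazard, so the model is a correct Cox model and $A=0$ exactly. Apply the same argument in the space of pairs $(M,B)$, with target $(D,\,C^\top-D)$.

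\emph{Step 4: closure.}
Fix $M_0\in\operatorname{int}\K$. Its entries are positive. For (b), scale it so that $M_0<D$ and $M_0<C^\top$. If $M$ is feasible and $0<\eta<1$, then $(1-\eta)M+\eta M_0$ satisfies the strict conditions. The attained matrices are therefore dense in the closed set $\mathcal A(C,D)$.

For (c), let $(C,D)$ satisfy~\eqref{eq:laws}. After normalization, $(C+2\eta M_0^\top,\,D+\eta M_0)$ satisfies the strict conditions, and it tends to $(C,D)$ as $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:uncensored}]
Use only blocks of the first kind, now with $u_x=\infty$, masses $\sqrt{2c_\ell}\,v_a$, and scores $\log\theta_x=\ell L+\sigma(a)/L$. Then $W_{xy}=1/(\theta_x+\theta_y)$. As $L\to\infty$, the factor $W_{xy}\min(\theta_x,\theta_y)$ tends to $\frac12$ within a block and to $0$ between blocks. The first component of $\Psi_L(c)$ thus converges to that of $\sum_\ell c_\ell z_\ell$, uniformly for bounded $c$. Since $D=M$, Step 3 applied to this component proves the claim.
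\end{proof}

\subsection{Many groups}
\begin{proof}[Proof of Corollary~\ref{cor:many}]
Collect the generators that share an order. Then $M\in\K$ if and only if
\[
M_{ab}=\sum_\sigma\iota(\sigma(a),\sigma(b))\,P^\sigma_{ab}
\]
for some completely positive matrices $P^\sigma$. For $k\le4$ this is a semidefinite representation, by~\cite{maxfield}.

Let $P\ne0$ be symmetric, rational and nonnegative, and take $C=D$ proportional to $P$. By Lemma~\ref{lem:cone}(ii), this table satisfies~\eqref{eq:laws} exactly when $P$ is completely positive. Hardness follows from~\cite{dickinson}.

For the last claim, divide the groups into two equal halves. Let $C_{ab}=D_{ab}=\delta$ if $a=b$ or if $a$ and $b$ lie in different halves, and let the other entries vanish. Here $\delta$ normalizes the table. Every two-group subtable satisfies~\eqref{eq:laws}, by Lemma~\ref{lem:cone}(iii).

Suppose that $M\in\K$ and $M\le D$. Each generator $H(v,\sigma)$ in a decomposition of $M$ has at most one nonzero coordinate of $v$ in each half. Its entries therefore sum to $\frac12(\sum_av_a)^2\le\sum_av_a^2=2\operatorname{tr}H(v,\sigma)$. So the entries of $M$ sum to at most $2k\delta$, while those of $D$ sum to $(k+k^2/2)\delta$. The ratio is $4/(k+2)$.
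\end{proof}

\section{Proof of Proposition~\ref{prop:imposs}}\label{app:imposs}
\subsection{Hazard-ordered scores}
Let $\pi_{gh}=\Pr(T_i<T_j,\,T_i<\tau\mid G_i=g,G_j=h)$. Since $T$ is continuous, $\pi_{gh}+\pi_{hg}=1-s_gs_h$. On $(0,\tau)\times(0,\infty)$, define
\[
\varphi_g(t,u)=\E\big[\Pr(T>t\mid X)\,I(\lambda(t\mid X)>u)\,\big|\,G=g\big].
\]
A hazard-ordered score has $D=M$. The representation of the minimum in Appendix~\ref{app:main} then gives, for $g,h\in\{a,b\}$,
\[
\pi_{gh}e_{gh}+\pi_{hg}e_{hg}=\langle\varphi_g,\varphi_h\rangle_{L^2}.
\]
Equivalently,
\[
\langle\varphi_a,\varphi_b\rangle=(1-s_as_b)\,\bar e,\qquad
\|\varphi_g\|^2=(1-s_g^2)\,e_{gg}.
\]
The Cauchy--Schwarz inequality gives the bound in (a).

The integral $\int_0^\infty\varphi_g(t,u)\,du$ is the density of $T$ in group $g$. As $s_g<1$, the function $\varphi_g$ is nonzero, and so $e_{gg}>0$.

Now suppose that $\bar e\ge\frac12(e_{aa}+e_{bb})$. Then every inequality in
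\[
\bar e\le\rho\sqrt{e_{aa}e_{bb}}\le\sqrt{e_{aa}e_{bb}}\le\tfrac12(e_{aa}+e_{bb})
\]
is an equality. The second gives $s_a=s_b$ and the third gives $e_{aa}=e_{bb}$, so $\|\varphi_a\|=\|\varphi_b\|$. The first then gives $\varphi_a=\varphi_b$ almost everywhere. Integrating over $u$ shows that the event-time densities agree on $(0,\tau)$. This proves (b) for hazard-ordered scores.

\subsection{Separated scores}
Let $\tau=\infty$ and let $R$ be monotonically separated. Define the \emph{exchanged population} to have features $(T,G)$, score $R'=-T$, event time $T'$ and complete follow-up. It satisfies Assumptions 1 and 2. Its score is hazard-ordered, because $h(y\mid t)$ decreases in $t$.

Neither $T$ nor $R$ has ties. In both populations, a pair is discordant exactly when $(R_i-R_j)(T_i-T_j)>0$. They therefore have the same $\bar e$, $e_{aa}$ and $e_{bb}$.

Suppose that $\bar e\ge\frac12(e_{aa}+e_{bb})$, and let $F_g$ be the law of $T$ in group $g$. By the preceding argument, the functions
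\[
(y,u)\mapsto\int I(h(y\mid t)>u)\,\Pr(T'>y\mid T=t)\,F_g(dt),\qquad g\in\{a,b\},
\]
agree almost everywhere. Fix a value of $y$ at which they agree for almost every $u$. By right-continuity they agree for every $u>0$.

The two measures $\Pr(T'>y\mid T=t)\,F_g(dt)$ thus have the same image under $t\mapsto h(y\mid t)$. This map is strictly decreasing, and in particular takes values in $(0,\infty)$. Hence the measures are equal. Since $\Pr(T'>y\mid T=t)>0$, it follows that $F_a=F_b$.

\subsection{Sharpness}
Fix $s_a,s_b<1$, a number $0<m<\min(1-s_a,1-s_b)$ and an integer $n\ge1$. Choose $2n+1$ disjoint bounded intervals in $(0,\tau)$. Assign mass $m$ from each group to one shared interval. Give group $g$ another $n$ intervals of its own, each with mass $(1-s_g-m)/n$. If $\tau<\infty$, assign its remaining mass $s_g$ to $(\tau,\tau+1)$.

Let $T$ be uniform on the assigned interval, and give higher scores to earlier intervals. In the shared interval, score a fraction $\zeta$ of the members of $a$ just below the members of $b$, and the rest just above. This score is hazard-ordered.

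Only pairs in the same interval can be discordant, so
\[
\pi_{ab}e_{ab}=\frac{\zeta m^2}{2},\qquad
\pi_{ba}e_{ba}=\frac{(1-\zeta)m^2}{2},\qquad
e_{gg}=\frac{m^2+(1-s_g-m)^2/n}{2(1-s_g^2)}.
\]
The numbers $\pi_{ab}$ and $\pi_{ba}$ are positive and do not depend on $\zeta$. Taking $\zeta=\pi_{ab}/(\pi_{ab}+\pi_{ba})$ gives
\[
e_{ab}=e_{ba}=\frac{m^2}{2(1-s_as_b)}.
\]
Thus $\Delta_{\rm between}=0$, and $\bar e/\sqrt{e_{aa}e_{bb}}\to\rho$ as $n\to\infty$. \qed

\section{Proof of Proposition~\ref{prop:region}}\label{app:region}
\subsection{Necessity}
Let the score be hazard-ordered. Proposition~\ref{prop:imposs}(a) gives $\alpha+\beta\le\gamma$, and its proof gives $e_{gg}>0$. The condition $D\le C^\top$ reads
\[
e_{gg}\le\tfrac12,\qquad\alpha\le1-\pi-\beta,\qquad\beta\le\pi-\alpha .
\]
This proves~\eqref{eq:H}.

Passing to the exchanged population of Appendix~\ref{app:imposs} preserves $e_{aa}$ and $e_{bb}$. It acts on the other coordinates by the involution
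\begin{equation}\label{eq:swap}
(\pi,\alpha,\beta)\mapsto(\pi-\alpha+\beta,\ \beta,\ \alpha).
\end{equation}
Indeed, its first coordinate is $\Pr(R_i>R_j\mid G_i=a,G_j=b)$, and the two kinds of discordant pair change places. A summary satisfies~\eqref{eq:S} exactly when its image satisfies~\eqref{eq:H}. This proves the claims for separated scores.

\subsection{Completing a partial population}
Let $\psi(h)=1/(1+e^h)$. In a Cox model with hazard $e^R$, an individual with score $r$ fails before one with score $r'$ with probability $\psi(r'-r)$. If the scores have laws $\nu_a$ and $\nu_b$, the summary is
\begin{equation}\label{eq:cox}
\begin{aligned}
e_{gg}&=\iint\psi(|r-r'|)\,\nu_g(dr)\,\nu_g(dr'),\\
\pi&=\iint\psi(r'-r)\,\nu_a(dr)\,\nu_b(dr'),\\
\alpha&=\iint\iota(r,r')\,\psi(|r-r'|)\,\nu_a(dr)\,\nu_b(dr'),\\
\beta&=\iint\iota(r',r)\,\psi(|r-r'|)\,\nu_a(dr)\,\nu_b(dr').
\end{aligned}
\end{equation}
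Let $\mathcal L$ be the closure of the set of these summaries when $\nu_a$ and $\nu_b$ are probability measures with densities.

\begin{lemma}\label{lem:fill}
Let $\nu_a,\nu_b$ be measures with disjoint finite supports and masses $n_a,n_b\le1$. Let $(e_{aa},e_{bb},\pi_0,\alpha,\beta)$ be their integrals~\eqref{eq:cox}. Then $(e_{aa},e_{bb},\pi,\alpha,\beta)\in\mathcal L$ whenever $\pi_0\le\pi\le\pi_0+1-n_an_b$.
\end{lemma}

\begin{proof}
Fix $s\in[0,1]$. Spread a fraction $s$ of the missing mass of group $a$ uniformly on $[L,2L]$, and the rest on $[-2L,-L]$. Spread a fraction $s$ of the missing mass of group $b$ uniformly on $[-4L,-3L]$, and the rest on $[3L,4L]$.

As $L\to\infty$, the score difference in a pair involving added mass diverges in probability. Such pairs contribute nothing to $e_{gg}$, $\alpha$ or $\beta$ in the limit. Their limiting contribution to $\pi$ is a polynomial in $s$, equal to $0$ at $s=0$ and to $1-n_an_b$ at $s=1$. It therefore takes every intermediate value.

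Finally, add a small independent uniform variable to each score, so that both laws have densities. Cross-group ties have probability zero. By dominated convergence, the change in~\eqref{eq:cox} vanishes with the size of this noise.
\end{proof}

\subsection{Sufficiency for Cox models}
Assume~\eqref{eq:H}. Since $\mathcal L$ is closed, we may assume that $\alpha,\beta>0$. Such points are dense both in the region~\eqref{eq:H} and in its edge $\alpha+\beta=\gamma$. Put $m=\sqrt{2e_{aa}}\le1$, and consider the rectangle of pairs $(m_+,m_-)$ with
\begin{equation}\label{eq:rect}
2\alpha\le m\,m_+\le1-\pi+\alpha-\beta,\qquad
2\beta\le m\,m_-\le\pi-\alpha+\beta .
\end{equation}
It is nonempty by~\eqref{eq:H}. On it, the equations $m\,m_+\psi(h_+)=\alpha$ and $m\,m_-\psi(h_-)=\beta$ define continuous functions $h_\pm\ge0$. Set
\[
F(m_+,m_-)=\tfrac12(m_+^2+m_-^2)+2m_+m_-\psi(h_++h_-)\ \ge\ \tfrac14(m_++m_-)^2 .
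\]
We claim that some point of the rectangle has $F=e_{bb}$ and $m_++m_-\le1$.

At the lower corner $h_\pm=0$, so
\[
F=\tfrac12(m_++m_-)^2=\frac{(\alpha+\beta)^2}{e_{aa}}\le e_{bb}.
\]
If $\alpha+\beta=\gamma$, equality holds and $m_++m_-=\sqrt{2e_{bb}}\le1$, as required.

Otherwise we may assume $e_{bb}\le\frac14$, by exchanging the names of the groups at the outset if necessary. At the upper corner $m_++m_-=1/m\ge1$, so $F\ge\frac14\ge e_{bb}$. By continuity, $F=e_{bb}$ somewhere on the segment between the two corners. At that point $m_++m_-\le2\sqrt{e_{bb}}\le1$. This proves the claim.

At such a point, take
\[
\nu_a=m\,\delta_0,\qquad\nu_b=m_+\delta_{h_++\eta}+m_-\delta_{-h_--\eta},\qquad\eta>0 .
\]
As $\eta\downarrow0$, the integrals~\eqref{eq:cox} tend to $(e_{aa},e_{bb},\pi_0,\alpha,\beta)$, with $\pi_0=\alpha+m\,m_--\beta$. The upper bounds in~\eqref{eq:rect} say precisely that
\[
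\pi_0\le\pi\le\pi_0+1-m(m_++m_-).
\]
By Lemma~\ref{lem:fill} and the closedness of $\mathcal L$, the target lies in $\mathcal L$.

\subsection{Sufficiency for separated scores}
Assume~\eqref{eq:S}. The image of the target under~\eqref{eq:swap} satisfies~\eqref{eq:H}, has its value of $\pi$ in $(0,1)$, and has the same $e_{aa}$, $e_{bb}$ and $\alpha+\beta$. It is therefore a limit of summaries of Cox populations $(R',T')$ in which $R'$ has a density and $T'$ has hazard $e^{R'}$.

In each of these, put $T=e^{-R'}$ and $R=-T'$. Then $R=-T\xi$, where $\xi=e^{R'}T'$ is standard exponential and independent of $(T,G)$. The pair $(R,T)$ has a joint density in each group, so Assumption 2 holds with $X=(R,G)$. Since~\eqref{eq:swap} is a continuous involution, the summaries of these populations converge to the target. \qed

\subsection{The threshold $1/4$}
Take $e_{aa}=\pi=\frac12$ and $\alpha=\beta=0$. These values satisfy~\eqref{eq:H} for every $e_{bb}$. Suppose that correct Cox models approach them.

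By~\eqref{eq:cox}, the difference between two independent scores from group $a$ tends to zero in probability. After translating all scores by a median of group $a$, its scores tend to zero in probability. Since $\alpha+\beta\to0$, the scores of group $b$ diverge in absolute value. Since $\pi\to\frac12$, each sign has limiting probability $\frac12$.

Pairs from group $b$ with opposite signs then contribute nothing to $e_{bb}$ in the limit, and the other pairs are discordant with probability at most $\frac12$. Hence $e_{bb}\le\frac14$.

\end{document}
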